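# POLYNOMIAL-SIZE RELAXATION-OPTIMAL FORMULATIONS FOR FUNCTIONS OF ONE VARIABLE: A CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mixed-integer formulation of a function is relaxation-optimal if its continuous relaxation yields the convex envelope of the function. Meyer proved this property for the one-row model of an economy-of-scale function, and showed that small changes in the model can destroy it. We consider all functions $f$ of one real variable given by rational mixed-integer models with bounded variables. We prove that $f$ has an exactly relaxation-optimal formulation of polynomial length if and only if a Boolean circuit of polynomial size can minimize $f(x)-\lambda x$ for given $\lambda$. The formulation is built from the circuit in polynomial time and needs no new integer variables. The equivalence extends to all nodes of a branching tree whose rule is prescribed by a circuit of polynomial size. The polynomials have high degree, and no practical gain is claimed.

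## 1. Formulations: Optimal and Compact

This paper determines, up to a polynomial, the size of the smallest formulation of a function of one variable whose relaxation is as strong as possible. The present section fixes the terminology and states the main theorem. Sections 2 and 3 construct linear models for circuits and for convex functions. Section 4 completes the proof and gives applications, and Section 5 compares the result with earlier ones.

Our starting point is the economy-of-scale function

$$
f(x)=\min\{cy:\ ay\ge x,\ \ u^-\le y\le u^+,\ \ y_i \text{ integer for } i\in I\}. \tag{1.1}
$$

Here $a>0$, $c\ge0$, $u^-\ge0$, and the integer variables have integer bounds. Meyer [15, Theorem 3.2 and Corollary 3.3] proved that deleting the integrality constraints gives the convex envelope of $f$ on $[0,au^+]$. Since the bounds are arbitrary, this remains true after branching. He also gave examples in which the conclusion fails because of a positive constant added to $x$, negative coefficients, or a second row.

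We allow all of these, and consider the *mixed-integer minimization model* (MIMM)

$$
f(x)=\min\{cy:\ Ay\ge b+x\hat a,\ \ u^-\le y\le u^+,\ \ y_i \text{ integer for } i\in I\},\qquad x\in S. \tag{1.2}
$$

The argument $x$ is a scalar, $S$ is a compact interval, and all data are finite and rational. The *length* $L$ of the model is the number of binary digits in its data. An infeasible problem has value $+\infty$. A *strengthening* adds continuous variables and linear constraints in such a way that every feasible $(x,y)$ extends to a feasible point. It therefore represents the same function.

A *node* $\nu$ imposes further bounds, and so defines a function $f_\nu$. We consider two kinds of families of nodes.

* **Tree nodes.** A *branching rule* of depth $d\ge0$ is a Boolean circuit that assigns a 0-1 variable $y_{\iota(\nu)}$ of the model to each binary string $\nu$ of length less than $d$. A string $\nu$ of length $k\le d$ is the node that fixes $y_{\iota(\nu_1\cdots\nu_{j-1})}=\nu_j$ for $j=1,\dots,k$. If $d=0$, the only node is the original model.
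* **Bound nodes.** A string $\nu\in\{0,1\}^d$ encodes lower and upper bounds, of at most $L$ digits each, for a chosen set of the variables $x,y_i$.

Let $F_\nu$ be the convex envelope of $f_\nu$ on $S$. A model is *relaxation-optimal at* $\nu$ if its continuous relaxation at that node has value function $F_\nu$. This property is also called sharpness, and its persistence under branching is called hereditary sharpness [9,10].

The graph of $F_\nu$ is the lower boundary of the convex hull of the feasible pairs $(x,cy)$, so $F_\nu$ is piecewise-linear. We count the ends of its domain among its breakpoints. By Cramer's rule there is a bound $B$, polynomial in $L$, such that

(1.3) each coordinate of each breakpoint is a fraction whose numerator and denominator are at most $2^B$ in absolute value.

The number of breakpoints may be exponential in $L$.

If the commodity can be sold at price $\lambda$, the most profitable quantity solves the *price problem*

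$$
\min_{x\in S}\ f_\nu(x)-\lambda x. \tag{1.4}
$$

We need only the *test prices*, which are the odd multiples of $2^{-8B-4}$ in $[-2^{4B+2},2^{4B+2}]$. At a test price, a feasible problem (1.4) has a unique solution, and this is a breakpoint of $F_\nu$ (Appendix A). A *price circuit* is a Boolean circuit that receives $\nu$ and a test price, and either returns both coordinates of this breakpoint or reports infeasibility. The size of a circuit is its number of wires, including the inputs.

**Theorem 1.1:** Let a model (1.2) and a family of nodes be given. Let $s$ be the size of a price circuit for the family, plus the size of the branching rule if there is one. The following can be constructed from the model and the circuits in time polynomial in $L$ and $s$.

(a) For tree nodes: a single strengthening that is relaxation-optimal at every node, when the node is imposed simply by fixing its variables.

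(b) For bound nodes: a relaxation-optimal strengthening for every node, with one matrix common to all nodes. The bounds and the digits of $\nu$ enter only in the right-hand side.

Conversely, suppose that a rational model of length $s'$, not necessarily a strengthening, yields every $F_\nu$ in the manner of (a) or (b). Then the family has a price circuit of size polynomial in $L$, $s'$ and the size of the rule.

For (1.1), the price problem is solved by placing each $y_i$ at one of its bounds. Theorem 1.1 shows that the tractability of this problem alone accounts for the existence of a compact relaxation-optimal model.

## 2. The Boolean Case

A circuit is easily modelled by linear constraints that are exact at 0-1 inputs [23]. At fractional inputs, however, the error of the usual gate-by-gate model can double at each layer. In this section we obtain a model whose error is at most twice that of the input.

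Let the wires be $X_1,\dots,X_s$. The first $n$ are inputs, and each other wire is a function of at most two earlier ones. Let $k$ be the least positive integer with $(2k)^k\ge10s$. Put $m=2k$, and choose a prime $q$ with $8m^2\le q\le16m^2$. Since $m^k=O(s\log s)$ and $q^m\le m^{12k}$, both $m^k$ and $q^m$ are polynomial in $s$.

Take a complete $m$-ary tree of height $k$, and number its leaves. A *seed of length* $i$, for $0\le i\le m$, is a sequence $\sigma=(\alpha_1,\beta_1,\dots,\alpha_i,\beta_i)$ of elements of $\mathbb F_q$. For a vector $V$ over $\mathbb F_q$, write $V[\alpha]=\sum_jV_j\alpha^{j-1}$.

We define a vector $V^\tau_{v,\sigma}$ for each stage $\tau=0,\dots,s$, each vertex $v$ and each seed $\sigma$. At leaf $j$, it is the wire $X_j$ itself if $j\le\tau$, and the constant $0$ otherwise. At an interior vertex $v$ with children $v_1,\dots,v_m$, it is the empty vector for the empty seed, and thereafter

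$$
U^\tau_{v,\sigma\alpha}=\big(V^\tau_{v_1,\sigma}[\alpha],\dots,V^\tau_{v_m,\sigma}[\alpha]\big), \tag{2.1}
$$

$$
V^\tau_{v,\sigma\alpha\beta}=\big(V^\tau_{v,\sigma},\ U^\tau_{v,\sigma\alpha}[\beta]\big). \tag{2.2}
$$

All these vectors have at most $m$ coordinates. For a seed of length $m$, denote the vector at the root by $H^\tau_\sigma$. It is an $\mathbb F_q$-linear function of $X_1,\dots,X_\tau$. Hence $H^0_\sigma=0$, and there are computable constant vectors $E_{\tau,\sigma}$ with

$$
H^\tau_\sigma=H^{\tau-1}_\sigma+X_\tau E_{\tau,\sigma}. \tag{2.3}
$$

Call the wires and the vectors $U$, $V$ *words*. There are polynomially many words, each with polynomially many possible values. A constant word has only one value. The *rules* are the gate relations, the individual coordinates of (2.1), and the equations (2.2) and (2.3). Each rule involves at most three words.

Our linear system is of Sherali–Adams type [20]. For each set of at most five words, it has a probability distribution on those assignments to the set that obey all rules lying within the set. These distributions are required to have consistent marginals. The system is bounded and can be written down in polynomial time. Every evaluation of the circuit gives a solution consisting of point masses.

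Fix an arbitrary solution, and write $\Pr$ for the probability it assigns to an event involving at most five words. Fix also an input $t\in\{0,1\}^n$. Call a word *right* if it has the value that it takes on input $t$, and *wrong* otherwise. Put $\delta_j=\Pr(X_j\text{ wrong})$. Expectations over seeds are uniform.

**Lemma 2.1:** If $j\le\tau$, then

$$
\mathbb E_\sigma\Pr(X_j\text{ wrong},\ H^\tau_\sigma\text{ right})\le\frac{\delta_j}{10s}.
$$

**Proof:** We omit the superscript $\tau$. Let $v(l)$ be the ancestor of leaf $j$ at height $l$. Averaging over seeds of length $i$, put

$$
p(l,i)=\mathbb E_\sigma\Pr(X_j\text{ wrong},\ V_{v(l),\sigma}\text{ right}).
$$

Then $p(0,i)=0$ and $p(l,0)\le\delta_j$. With $\gamma=2m/q$, we claim that

$$
p(l,i)\le p(l-1,i-1)+\gamma\,p(l,i-1)\qquad(l,i\ge1). \tag{2.4}
$$

Fix a seed $\sigma$ of length $i-1$, and write $v=v(l)$ and $u=v(l-1)$. Let $\mathcal E$ be the event that $X_j$ is wrong, $V_{v,\sigma}$ is right, and $V_{u,\sigma}$ is wrong. Consider the distribution of the words

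$$
X_j,\quad V_{u,\sigma},\quad V_{v,\sigma},\quad U_{v,\sigma\alpha},\quad V_{v,\sigma\alpha\beta}.
$$

Suppose that $X_j$ is wrong and $V_{v,\sigma\alpha\beta}$ is right. By (2.1) and (2.2), one of the following occurs:

1. $V_{u,\sigma}$ is right;
2. $\mathcal E$ occurs, and $V_{u,\sigma}[\alpha]$ has its right value;
3. $\mathcal E$ occurs, $U_{v,\sigma\alpha}$ is wrong, and $U_{v,\sigma\alpha}[\beta]$ has its right value.

Two distinct vectors of the same length, at most $m$, have equal evaluations at fewer than $m$ points. The joint distribution of the first three words does not depend on $\alpha$. So the average probability of case 2 is at most $(m/q)\Pr(\mathcal E)$. For fixed $\alpha$, the joint distribution of the first four words does not depend on $\beta$. So the same bound holds for case 3. Averaging over $\sigma$ now gives (2.4).

By induction on $i$, (2.4) implies $p(l,i)\le2^i\gamma^{\,i-l}\delta_j$. Since $m=2k$ and $4\gamma\le1/m$, we obtain

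$$
p(k,m)\le(4\gamma)^k\delta_j\le m^{-k}\delta_j\le\frac{\delta_j}{10s}.\qquad∎
$$

**Theorem 2.2:** Let a circuit of size $s$ compute $g:\{0,1\}^n\to\{0,1\}^{n'}$. In time polynomial in $s$ one can construct a bounded linear system with a projection $Q\subseteq[0,1]^{n+n'}$ that contains every pair $(t,g(t))$ and satisfies

$$
\|w-g(t)\|_\infty\le2\|z-t\|_1\qquad\text{for all }(z,w)\in Q,\ t\in\{0,1\}^n. \tag{2.5}
$$

**Proof:** Use the system above. Let $z$ and $w$ list the probabilities that the input and output wires equal $1$. Fix $t$, and put $D_\tau=\mathbb E_\sigma\Pr(H^\tau_\sigma\text{ wrong})$. Lemma 2.1 gives

$$
\delta_j\le\tfrac{10}{9}D_\tau\qquad(j\le\tau).
$$

By (2.3),

$$
D_\tau\le D_{\tau-1}+\mathbb E_\sigma\Pr(X_\tau\text{ wrong},\ H^{\tau-1}_\sigma\text{ right}).
$$

Thus $D_n\le\delta_1+\dots+\delta_n=\|z-t\|_1$.

If $\tau>n$, the wire $X_\tau$ can be wrong only when one of its at most two arguments is wrong. Applying Lemma 2.1 to these arguments at stage $\tau-1$ gives $D_\tau\le(1+\frac{2}{9s})D_{\tau-1}$. Therefore every wire satisfies

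$$
\delta_j\le\tfrac{10}{9}e^{2/9}\|z-t\|_1\le2\|z-t\|_1.\qquad∎
$$

**Corollary 2.3:** Suppose instead that $g(t)\in[0,1]^{n'}$ is rational, and that the circuit outputs the numerators and denominators of its coordinates. Then Theorem 2.2 holds with $8$ in place of $2$.

**Proof:** We treat one coordinate. After adding gates that shift the binary point, we may write it as $N(t)/D(t)$, where

$$
N=\sum_{j\ge1}2^{-j}N_j,\qquad D=\sum_{j\ge1}2^{-j}D_j\ge\tfrac12
$$

are finite binary fractions. Let $\bar N_j,\bar D_j$ be the variables that Theorem 2.2 provides for the digits. Introduce $w\in[0,1]$ and the product constraints [14]

$$
0\le v_j\le\bar D_j,\qquad0\le w-v_j\le1-\bar D_j,\qquad\sum_j2^{-j}v_j=\sum_j2^{-j}\bar N_j.
$$

At a true evaluation these hold with $v_j=D_jw$. For an arbitrary solution put $\delta=2\|z-t\|_1$. Then $|v_j-D_j(t)w|\le\delta$ and $|\bar N_j-N_j(t)|\le\delta$. Hence $|D(t)w-N(t)|\le2\delta$, and division by $D(t)$ gives the result. ∎

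We will use these systems in homogeneous form, with all right-hand sides multiplied by a variable $\mu\ge0$. As the systems are bounded, every solution $(\mu,z,w)$ then satisfies

$$
0\le z_j\le\mu,\qquad\|w-\mu g(t)\|_\infty\le8\|z-\mu t\|_1. \tag{2.6}
$$

Note that, for a fixed binary $t$, the expression $\|z-\mu t\|_1$ is *linear* on the set where $0\le z_j\le\mu$ for all $j$.

The closest earlier statement that we know is due to Hrubeš [8]. He bounded the nonnegative rank of a Hamming distance matrix, less some sufficiently small positive constant, in terms of circuit size. That corresponds to (2.5) with an uncontrolled factor in place of $2$. Boolean formulas, as opposed to circuits, are used to strengthen relaxations in [6]. Fingerprinting by polynomial evaluation is a standard device.

## 3. The Convex Case

Let $F_\nu$, for $\nu\in\{0,1\}^d$, be convex piecewise-linear functions. Suppose that their domains are compact or empty, that they satisfy (1.3), and that they have a price circuit of size $s$. We first describe each graph by a tree of exponential size. We then merge the vertices of the tree into a small network, and show that the merging loses nothing.

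After the rescaling in Appendix A, we may assume that the domain of $F_\nu$ is $\{x:x^-_\nu\le x\le x^+_\nu\}\subseteq[0,1]$. Moreover, $F_\nu$ is the restriction of a convex piecewise-linear function $F$ on $\mathbb R$ with these properties:

(3.1) $|F|\le1$ on $[0,1]$, and all slopes lie in $[-\frac12,\frac12]$;

(3.2) kinks are at least $2^{-3B-1}$ apart, and the slope rises by at least $2^{-12B-5}$ at each kink.

The numbers $x^\pm_\nu$, the value of $F$ at a rational point, and the kinks nearest to that point can be computed in polynomial time using the price circuit.

Put $K=15B+7$. Let $r\ge1$ be least such that $R=2^r$ satisfies

$$
R\ge300\,nK,\qquad\text{where }n=d+rK. \tag{3.3}
$$

Thus $R$ is polynomial in $d$ and $B$. Put $h_k=R^{-k}$.

For an interval $J=[\xi,\xi+\delta]$, define

$$
\omega(J)=[F(\xi+2\delta)-F(\xi+\delta)]-[F(\xi)-F(\xi-\delta)].
$$

This is $\delta$ times the difference between the mean slopes on the two neighboring intervals. It is unchanged when an affine function is added to $F$. Monotonicity of slopes gives the following facts.

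* On $J$, the chord of $F$ exceeds $F$ by at most $\omega(J)$.
* Each half $J'$ of $J$ satisfies $\omega(J')\le\omega(J)/2$.
* We have $\omega([0,1])\le1$, by (3.1).
* If $\omega(J)\le h_K$, then $J$ contains at most one kink. Indeed, by (3.2), two kinks would force $\omega(J)\ge2^{-15B-6}$.

The vertices of our tree will be called *cells*. A cell of depth $k\le K+1$ is a string $\theta$ of $k$ digits from $\{0,\dots,R-1\}$, and its children are the strings $\theta i$. We also read $\theta$ as an integer in base $R$, or as a string of $rk$ bits. Each cell has four *corners* in the plane, which form the columns of a matrix $C_\theta$.

A cell of depth $k\le K$ is either *live* or *idle*. A live cell has a closed dyadic interval $J_\theta$ with $\omega(J_\theta)\le h_k$. It also has an affine function $\psi_\theta$ with $|F-\psi_\theta|\le h_k$ on $J_\theta$. Its corners are the points $(\xi,\psi_\theta(\xi)\pm2h_k)$, where $\xi$ is an end of $J_\theta$. The root is live, with interval $[0,1]$ and $\psi=0$. The other cells are defined as follows.

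* Let $\theta$ be live, of depth $k<K$. Take the maximal dyadic intervals $J\subseteq J_\theta$ with $\omega(J)\le h_{k+1}$. All dyadic subintervals of length $|J_\theta|/R$ satisfy this inequality. So the maximal ones tile $J_\theta$, have at least that length, and number at most $R$. From left to right they give the first children of $\theta$. These children are live, with $\psi$ the chord of $F$.
* The remaining children of such a cell are idle. All four of their corners equal the upper left corner of $\theta$.
* All descendants of an idle cell have the same corners as that cell, and those of depth at most $K$ are idle.
* Let $\theta$ be live, of depth $K$. Each child has as corners the points of the graph of $F$ over the ends of $J_\theta$ and over its kink, if there is one. Points are repeated to make four.

**Lemma 3.1:** There are nonnegative $4\times4$ matrices $G_{\theta i}$, with column sums $1$, such that $C_{\theta i}=C_\theta G_{\theta i}$. They can be computed from $\nu,\theta,i$ in polynomial time using the price circuit. Every point of the graph of $F$ over $[0,1]$ is a convex combination of the corners of some cell of depth $K+1$.

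**Proof:** Let $\theta$ be live, of depth $k$. If $\theta i$ is live, then $|\psi_{\theta i}-\psi_\theta|\le h_k$ at the ends of $J_{\theta i}$. Since $h_k+2h_{k+1}\le2h_k$, the corners of $\theta i$ lie in the parallelogram of $\theta$. For the other kinds of children this is immediate. Bilinear interpolation in the parallelogram supplies the columns of $G_{\theta i}$. If $\theta$ is idle, take the identity.

Descending to $\theta i$ requires polynomially many values of $F$, at dyadic points with $O(rK)$ digits, and at most one kink. Finally, the live intervals of depth $K$ cover $[0,1]$, and each contains at most one kink. ∎

Now let $\ell(x,\zeta)=\zeta-\lambda x-\lambda_0$ be such that $\phi(x)=\ell(x,F(x))\ge0$ on $\mathbb R$. Let $\ell_\theta$ be the row vector of the values of $\ell$ at the corners of $\theta$. Then $\ell_{\theta i}=\ell_\theta G_{\theta i}$.

Call the root *near*. A child of a near cell, of depth $k\le K$, is *far* if $\ell\ge h_k$ at all its corners, and *near* otherwise. The next lemma is a planar form of a familiar property of cap coverings of convex bodies [5].

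**Lemma 3.2:** Let $1\le k\le K$. Every near cell $\theta$ of depth $k$ is live and satisfies $\|\ell_\theta\|_\infty\le9h_k$. There are at most $1+32rK$ such cells.

**Proof:** An upper corner of a live cell of depth $k-1$ lies at least $h_{k-1}$ above the graph. Hence idle children of live cells are far, and all near cells are live.

Let $J_\theta=[\xi,\xi+\delta]$. The entries of $\ell_\theta$ are $\phi(\xi)\pm2h_k$ and $\phi(\xi+\delta)\pm2h_k$. So $\phi<3h_k$ at one end, say at $\xi$; the other case is symmetric. By convexity and nonnegativity of $\phi$,

$$
\phi(\xi+\delta)-\phi(\xi)\le\phi(\xi)-\phi(\xi-\delta)+\omega(J_\theta)\le\phi(\xi)+h_k.
$$

Thus $\phi\le7h_k$ at both ends, which proves the bound on $\ell_\theta$.

By maximality and induction on depth, $J_\theta$ is either $[0,1]$ or a half of a dyadic interval $J$ with $\omega(J)>h_k$. This $J$ has one of $rK$ possible lengths, and it meets the interval $Z=\{\phi\le3h_k\}$.

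Fix a length $\delta$, and put $\Delta_j=\phi((j+1)\delta)-\phi(j\delta)$. The subintervals $J_j=[j\delta,(j+1)\delta]$ of $[0,1]$ that meet $Z$ form a range $j_0\le j\le j_1$. For $j_0<j<j_1$ we have $J_j\subseteq Z$, and so $|\Delta_j|\le3h_k$. If $j_1-j_0\ge4$, then

$$
\sum_{j=j_0+2}^{j_1-2}\omega(J_j)=\Delta_{j_1-1}+\Delta_{j_1-2}-\Delta_{j_0+2}-\Delta_{j_0+1}\le12h_k.
$$

Hence at most $16$ intervals in the range have $\omega>h_k$. Each has two halves, and distinct live cells of equal depth have distinct intervals. The count follows. ∎

**Theorem 3.3:** In time polynomial in $s$ and $B$ one can construct a linear system, in variables $\pi,x,\zeta$ and auxiliary variables, with the following property. For every $\nu\in\{0,1\}^d$ and every $(x,\zeta)$, the system is solvable with $\pi=\nu$ if and only if $\zeta\ge F_\nu(x)$.

**Proof:** First apply Corollary 2.3 to the map $\nu\mapsto(x^-_\nu,x^+_\nu)$ with input $\pi$, and require $x$ to lie between the outputs. At $\pi=\nu$ the outputs are exact. It remains to model $\zeta\ge F(x)$ on $[0,1]$.

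*The system.* Put $N=R(1+32rK)$. For each of the first $rK^2N^2$ primes $p$ we form a separate network. Its *stations* are $(0,0)$ and the pairs $(k,\rho)$ with $1\le k\le K$ and $\rho\in\mathbb Z_p$.

One arc $e$ leaves $(k,\rho)$ for each digit $i(e)\in\{0,\dots,R-1\}$ and each corner index $\kappa(e)\in\{1,2,3,4\}$. If $k<K$, this arc enters the station $(k+1,\,R\rho+i(e)\bmod p)$.

The arc carries variables $(\mu_e,z_e,w_e)$, and we call $\mu_e$ its *mass*. These variables satisfy the homogeneous system (2.6) for the map

$$
(\nu,\theta)\ \longmapsto\ \text{column }\kappa(e)\text{ of }G_{\theta i(e)}\qquad(\theta\text{ of depth }k).
$$

Thus $z_e$ has $d+rk\le n$ coordinates. We also require the four coordinates of $w_e$ to sum to $\mu_e$.

Write $\langle i\rangle$ for the $r$ bits of $i$, and $\mathbf 1_\kappa$ for a unit vector. At each station of positive depth impose

$$
\sum_{\rm out}w_e=\sum_{\rm in}\mu_e\mathbf 1_{\kappa(e)},\qquad
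\sum_{\rm out}z_e=\sum_{\rm in}\big(z_e,\ \mu_e\langle i(e)\rangle\big). \tag{3.4}
$$

At the station $(0,0)$ impose

$$
\sum_{\rm out}(\mu_e,z_e)=(1,\pi),\qquad(x,\zeta_p)^T=C_\emptyset\sum_{\rm out}w_e,\qquad\zeta\ge\zeta_p. \tag{3.5}
$$

The matrix $C_\emptyset$ does not depend on $\nu$, so these constraints are linear. The first equation in (3.4) implies that mass is conserved. By Lemma 3.1 and Corollary 2.3, the whole system can be constructed in polynomial time.

*Points on or above the graph are feasible.* By Lemma 3.1, $(x,F(x))^T=C_\theta W_{K+1}$ for some cell $\theta=i_1\cdots i_{K+1}$ and some probability vector $W_{K+1}$. Let $\theta_k$ be the prefix of $\theta$ of length $k$, and put $W_k=G_{\theta_{k+1}}W_{k+1}$.

Consider the arc that leaves $(k,\theta_k\bmod p)$ with digit $i_{k+1}$ and corner index $\kappa$. Give it the values

$$
\mu_e=(W_{k+1})_\kappa,\qquad z_e=\mu_e\,(\nu,\theta_k),\qquad w_e=\mu_eG_{\theta_{k+1}}\mathbf 1_\kappa.
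$$

Give all other arcs the value zero. Then (3.4) and (3.5) hold with $\pi=\nu$ and $\zeta_p=F(x)$, for every $p$.

*No other points are feasible.* Take a solution with $\pi=\nu$. Let $\ell$ correspond to a supporting line of $F$ at $x$. It suffices to find a prime $p$ in our list for which $\ell(x,\zeta_p)\ge0$.

At each depth $1,\dots,K$, the near cells of the preceding depth have at most $N$ children, by Lemma 3.2. Altogether there are at most $KN^2$ differences between distinct such children of equal depth. Each difference has fewer than $rK$ prime factors. So some listed prime $p$ divides none of them, as in fingerprinting by primes [12]. We work in the network of this prime.

*Mark* the station $(k,\theta\bmod p)$ of each near cell $\theta$. Distinct near cells have distinct stations. An arc that leaves the station of a near cell $\theta$ with digit $i$ will be said to *represent* $\theta i$. By the choice of $p$, it enters a marked station only if $\theta i$ is near, and it then enters the station of $\theta i$.

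Let $M_k$ be the total mass of the arcs representing far cells of depth $k$. Put $O_k=M_1+\dots+M_k$, with $O_0=O_{-1}=0$. By conservation of mass and induction,

(3.6) the mass leaving unmarked stations of depth $k$ is at most $O_k$.

In the next three sums, $\theta$ ranges over the near cells of depth $k$, and $e$ ranges over the arcs leaving the station of $\theta$:

$$
\epsilon_k=\sum_{\theta,e}\|z_e-\mu_e(\nu,\theta)\|_1,\qquad
\Phi_k=\sum_{\theta,e}\ell_\theta w_e,\qquad
\Psi_k=\sum_{\theta,e}\mu_e\,(\ell_{\theta i(e)})_{\kappa(e)}.
$$

The terms of $\epsilon_k$ are linear in $(\mu_e,z_e)$. Hence (3.5) gives $\epsilon_0=0$, and (3.4) allows us to evaluate $\epsilon_{k+1}$ on the arcs *entering* the marked stations of depth $k+1$. An entering arc that comes from a marked station contributes exactly its term in $\epsilon_k$. Any other entering arc contributes at most $n\mu_e$. By (3.6), $\epsilon_{k+1}\le\epsilon_k+nO_k$, and therefore

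$$
\epsilon_k\le nK\,O_{k-1}. \tag{3.7}
$$

Next, (2.6), Lemma 3.2 and the identity $\ell_{\theta i}=\ell_\theta G_{\theta i}$ give

$$
\Phi_k\ge\Psi_k-288\,h_k\epsilon_k, \tag{3.8}
$$

where $288=4\cdot9\cdot8$. For $k=0$ no bound on $\ell_\theta$ is needed, since $\epsilon_0=0$.

Let $k<K$. The arcs representing far cells contribute at least $h_{k+1}M_{k+1}$ to $\Psi_k$. By the first equation in (3.4), the arcs representing near cells contribute $\Phi_{k+1}$, less the part of $\Phi_{k+1}$ supplied by arcs from unmarked stations. By (3.6) and Lemma 3.2, that part is at most $9h_{k+1}O_k$. Thus

$$
\Psi_k\ge h_{k+1}M_{k+1}+\Phi_{k+1}-9h_{k+1}O_k. \tag{3.9}
$$

Also $\Psi_K\ge0$, because the children of live cells of depth $K$ have their corners on the graph.

Combining (3.7)–(3.9), we find

$$
\Phi_0\ge\sum_{k=1}^Kh_kM_k-(288nK+9)\sum_{k=1}^Kh_kO_{k-1}.
$$

The last sum equals $\sum_jM_j\sum_{j<k\le K}h_k$, which is at most $\sum_jh_jM_j/(R-1)$. By (3.3), it follows that $\Phi_0\ge0$. Finally, $\Phi_0=\ell(x,\zeta_p)$ by (3.5). ∎

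The conclusion is exact because every error caused by merging cells is proportional to mass that entered a far cell at an earlier depth. The slack gained by that mass exceeds all the errors that it causes later.

## 4. Bounds and Branching

We now return to the model (1.2).

**Proof of Theorem 1.1:** For (b), append the system of Theorem 3.3 to the model of the node, together with $\zeta=cy$ and $\pi=\nu$. A feasible $(x,y)$ satisfies $cy\ge f_\nu(x)\ge F_\nu(x)$, so this is a strengthening. The value function of its relaxation is at least $F_\nu$. It is also convex and at most $f_\nu$, so it equals $F_\nu$.

For (a), introduce continuous variables $\pi_1,\dots,\pi_d\in[0,1]$. For each $j\le d$, apply Theorem 2.2 to the map that sends a string $\nu$ of length $j-1$ to the unit vector of the variable $y_{\iota(\nu)}$. Use the input $(\pi_1,\dots,\pi_{j-1})$, call the output $w^j$, and impose

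$$
|\pi_j-y_i|\le1-w^j_i\qquad\text{for every 0-1 variable }y_i. \tag{4.1}
$$

For each $k=0,\dots,d$, append the system of Theorem 3.3 for the nodes of depth $k$, with parameter $(\pi_1,\dots,\pi_k)$ and with $\zeta=cy$.

A feasible $(x,y)$ determines a path in the branching tree, and it is feasible at every node of that path. Taking $\pi$ to be this path, we can satisfy all the new constraints. So we have a strengthening.

Now consider the relaxation at a node $\nu$ of depth $k$, and let $j\le k$. If $\pi_1,\dots,\pi_{j-1}$ agree with $\nu$, then $w^j$ is the correct unit vector, by (2.5). Constraint (4.1) then forces $\pi_j=\nu_j$. By induction $(\pi_1,\dots,\pi_k)=\nu$, and hence $cy\ge F_\nu(x)$. Equality of the value functions follows as in (b).

For the converse, let $\nu$ and a test price $\lambda$ be given. Form the relaxation of the given model at $\nu$, and minimize its objective less $\lambda x$, treating $x\in S$ as a variable. The relaxation has value function $F_\nu$. So this linear program either is infeasible, as is the node, or yields the required breakpoint. Linear programs can be solved in polynomial time [18], and this computation can be carried out by a circuit of polynomial size. ∎

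**Corollary 4.1:** In each of the following cases, a relaxation-optimal strengthening of (1.2) can be constructed in polynomial time.

(i) The model is $f(x)=\min\{cy:\ ay\ge x,\ y\in Y\}$, with $a$ and $c$ of arbitrary signs, and $S$ contains $ay$ for every $y\in Y$. The set $Y$ belongs to a class of bounded mixed-integer sets over which linear functions can be minimized in polynomial time, also under further bounds on $y$.

(ii) The number of integer variables is at most a fixed constant. The interval $S$, the rows and the continuous variables are unrestricted.

In both cases, parts (a) and (b) of Theorem 1.1 apply with price circuits of polynomial size. In case (i), the bound nodes are to bound only $y$.

**Proof:** In case (i), if $\lambda>0$, problem (1.4) is solved by minimizing $(c-\lambda a)y$ and taking $x=ay$. If $\lambda<0$, it is solved by minimizing $cy$ and taking the left end of $S$ for $x$. In case (ii), problem (1.4) is a mixed-integer linear program with a fixed number of integer variables. Such programs are solvable in polynomial time by Lenstra's theorem [13]. ∎

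Meyer's functions form the case of (i) in which $Y$ is a box. Case (ii) permits all three of the changes that defeat his model, and it permits bounds on $x$. Without a restriction of some kind, bounds on $x$ meet a precise obstacle.

**Theorem 4.2:** The following statements are equivalent.

(i) Every language in NP has circuits of polynomial size.

(ii) Every function (1.2) has a rational relaxation-optimal model of length polynomial in $L$.

(iii) Statement (ii) holds for the functions $\min\{cy:\ ay\ge x,\ y\in\{0,1\}^n\}$, with $a,c>0$, on subintervals $S$ of $[0,\sum_i a_i]$.

**Proof:** Problem (1.4) can be solved in polynomial time with an NP oracle. So (i) provides price circuits of polynomial size, and Theorem 1.1 gives (ii). Statement (iii) is a special case of (ii). That (iii) implies (i) is shown in Appendix B. ∎

## 5. A Comparison with Earlier Approaches

There are two standard routes to a relaxation-optimal model.

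The first lists the pieces of the function and uses a disjunctive formulation [1,10]; our homogeneous systems borrow that device. The number of 0-1 variables can be made logarithmic in the number $N$ of breakpoints [22], but the total size remains at least linear in $N$. For the envelope alone, the best general bound known to us is that of Shitov [21]: every $N$-gon is a projection of a polytope with $O(N^{2/3})$ facets. No bound in terms of $N$ alone can be polylogarithmic, since some integer polygons need $\Omega(\sqrt{N/\log N})$ inequalities [7]. Logarithmic size is known for special polygons with reflection symmetries, such as regular polygons [2,7,11] and hulls of consecutive integer points on a parabola [3]. Theorem 3.3 needs no symmetry, only an efficient way to find the vertices.

The second route describes the convex hull of the feasible vectors $y$. This hull may have no small formulation even when optimization over it is easy, as Rothvoss proved for matchings [16].

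For an example that defeats both routes, suppose that $y_i$ links of capacity $a_i$ and cost $c_i$ are leased between the $i$th pair of cities. Each $y_i$ is bounded, and each city can terminate only a limited number of links. Let $f(x)$ be the least cost of a total capacity of at least $x$.

Here $Y$ is a set of capacitated $b$-matchings. The class contains the parametric flow problems with exponentially many breakpoints [17], and it contains the matchings of complete graphs. Linear optimization over $Y$ is nevertheless polynomial [19]. So Corollary 4.1(i) gives a relaxation-optimal model of polynomial length on $[0,au^+]$.

Recent work studies *virtual* formulations, in which one takes the difference of two linear programming values. It treats polygons [4] and the connection with efficient optimization [24]. Such a difference cannot be substituted into a minimization problem as a linear model, whereas the system of Theorem 3.3 can.

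## 6. Conclusion

For a bounded rational model with a scalar argument, the least length of a relaxation-optimal formulation and the least size of a price circuit are polynomially related, up to a polynomial in the length of the model. The same is true along a prescribed branching tree, when the size of the rule is also counted.

Three limitations should be noted. First, the polynomial has high degree, so for (1.1) Meyer's own model remains far smaller. Second, part (a) of Theorem 1.1 concerns a prescribed rule. For arbitrary bounds, part (b) requires their digits to be supplied in the right-hand side. Third, the theorem does not extend to vectors $x$ of unbounded dimension. A relaxation-optimal model for the function that is zero on the perfect matchings, and infinite elsewhere, would be an extended formulation of the perfect matching polytope, and so has exponential size [16].

## References

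1. E. Balas, "Disjunctive Programming: Properties of the Convex Hull of Feasible Points", Discrete Appl. Math., 89 (1998), pp. 3-44.
2. A. Ben-Tal and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone", Math. Oper. Res., 26 (2001), pp. 193-205.
3. A. Bhardwaj and V. Narayanan, "Split Cuts in Fixed Integer Dimensions", arXiv:2611.02169, 2026.
4. A. E. Black, C. Hertrich, S. Kober and G. Loho, "Two Linear Programs are Better than One", arXiv:2610.15909, 2026.
5. G. Ewald, D. G. Larman and C. A. Rogers, "The Directions of the Line Segments and of the r-Dimensional Balls on the Boundary of a Convex Body in Euclidean Space", Mathematika, 17 (1970), pp. 1-20.
6. S. Fiorini, T. Huynh and S. Weltge, "Strengthening Convex Relaxations of 0/1-Sets Using Boolean Formulas", arXiv:1711.01358, 2017.
7. S. Fiorini, T. Rothvoss and H. R. Tiwary, "Extended Formulations for Polygons", Discrete Comput. Geom., 48 (2012), pp. 658-668.
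8. P. Hrubeš, "On ε-Sensitive Monotone Computations", Comput. Complexity, 29 (2020).
9. R. G. Jeroslow, "Alternative Formulations of Mixed Integer Programs", Ann. Oper. Res., 12 (1988), pp. 241-276.
10. R. G. Jeroslow and J. K. Lowe, "Modelling with Integer Variables", Math. Prog. Study, 22 (1984), pp. 167-184.
11. V. Kaibel and K. Pashkovich, "Constructing Extended Formulations from Reflection Relations", Proceedings of IPCO, 2011.
12. R. M. Karp and M. O. Rabin, "Efficient Randomized Pattern-Matching Algorithms", IBM J. Res. Dev., 31 (1987), pp. 249-260.
13. H. W. Lenstra, Jr., "Integer Programming with a Fixed Number of Variables", Math. Oper. Res., 8 (1983), pp. 538-548.
14. G. P. McCormick, "Computability of Global Solutions to Factorable Nonconvex Programs: Part I", Math. Prog., 10 (1976), pp. 147-175.
15. R. R. Meyer, "A Theoretical and Computational Comparison of 'Equivalent' Mixed-Integer Formulations", Computer Sciences Technical Report 311, University of Wisconsin-Madison, 1978.
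16. T. Rothvoss, "The Matching Polytope has Exponential Extension Complexity", J. ACM, 64 (2017), Article 41.
17. G. Ruhe, "Complexity Results for Multicriterial and Parametric Network Flows Using a Pathological Graph of Zadeh", Z. Oper. Res., 32 (1988), pp. 9-27.
18. A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.
19. A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.
20. H. D. Sherali and W. P. Adams, "A Hierarchy of Relaxations between the Continuous and Convex Hull Representations for Zero-One Programming Problems", SIAM J. Discrete Math., 3 (1990), pp. 411-430.
21. Y. Shitov, "Sublinear Extensions of Polygons", arXiv:1412.0728v2, 2020.
22. J. P. Vielma and G. L. Nemhauser, "Modeling Disjunctive Constraints with a Logarithmic Number of Binary Variables and Constraints", Math. Prog., 128 (2011), pp. 49-72.
23. M. Yannakakis, "Expressing Combinatorial Optimization Problems by Linear Programs", J. Comput. System Sci., 43 (1991), pp. 441-466.
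24. "Virtual Extended Formulations from Efficient Optimization", arXiv:2612.21167, 2026.

## Appendix A

This appendix verifies the statements about test prices and rescaling.

By (1.3), each slope of $F_\nu$ is a fraction whose numerator and denominator are at most $2^{4B+1}$ in absolute value. Distinct slopes therefore differ by at least $2^{-8B-2}$. A test price has denominator $2^{8B+4}$ in lowest terms, so it is not a slope. It thus determines a unique minimizer of $F_\nu(x)-\lambda x$. This minimizer is a breakpoint, and it is also the unique solution of (1.4).

Consecutive test prices differ by $2^{-8B-3}$, and there are test prices below and above all the slopes. Hence every breakpoint is selected by some test price. The selected breakpoint moves weakly to the right as the price increases. Bisection, with $O(B)$ uses of the price circuit, therefore finds the ends of the domain and the breakpoints on either side of a given rational point. Interpolation gives the value of $F_\nu$ at that point.

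Now replace $x$ by $(x+2^B)/2^{B+1}$, and $\zeta$ by $\zeta/2^{5B+4}$. After this change:

* the domain lies in $[0,1]$, and the values are at most $\frac12$ in absolute value;
* the slopes are at most $\frac14$ in absolute value, and distinct slopes differ by at least $2^{-12B-5}$;
* the abscissae of distinct breakpoints differ by at least $2^{-3B-1}$.

Extend the function with slope $-\frac12$ to the left of its domain and slope $\frac12$ to the right. The resulting function $F$ satisfies (3.1) and (3.2). If the domain is empty, take $F=0$, $x^-_\nu=1$ and $x^+_\nu=0$.

## Appendix B

Here we show that (iii) implies (i) in Theorem 4.2. Fix a language in NP and an input length $k$. Identify an input with an integer $t=\sum_{j<k}2^jt_j$. Let $\chi(t)$ be $1$ if $t$ is in the language, and $0$ otherwise.

Take a verifier circuit of polynomial size, built from AND and NOT gates, whose inputs are $t$ and a witness. Add wires $y_{ij}=t_it_j$, and a wire $y_0$ that negates the output. Assign a 0-1 variable to each wire, and impose the following equations:

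* for each wire $v$, the equation $v+\bar v=1$, with a new 0-1 variable $\bar v$;
* for each gate $v=\mathrm{NOT}(v')$, the equation $v+v'=1$;
* for each gate $v=\mathrm{AND}(v',v'')$, the equation $v'+v''+2\bar v+w=3$, with a new 0-1 variable $w$.

Let $y$ be the vector of all variables, and write the equations as $E_j(y)=d_j$ for $j=0,1,\dots$. Their 0-1 solutions are exactly the evaluations of the circuit, and $0\le E_j(y)\le5$ for every 0-1 vector $y$. Define $a$, $X$ and $c'$ by

$$
ay=\sum_{j<k}2^jt_j+2^k\sum_j6^jE_j(y),\qquad X=2^k\sum_j6^jd_j,\qquad c'y=y_0+2\sum_{i,j<k}2^{i+j}y_{ij}.
$$

Put $\Gamma=1+\sum_ic'_i$ and $c=\Gamma a+c'$. The vectors $a$ and $c$ are positive and have polynomial length.

Let $t$ be an integer with $0\le t<2^k$. By uniqueness of digits, $ay=X+t$ if and only if $y$ is an evaluation with input $t$. Such an evaluation always exists, and it has $c'y=2t^2+y_0$. By the choice of $\Gamma$, a 0-1 vector with a larger value of $ay$ always costs more. Hence, on $S=[X,X+2^k-1]$,

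$$
f(x)=g(\lceil x\rceil-X),\qquad\text{where }g(t)=\Gamma(X+t)+2t^2+1-\chi(t).
$$

The sequence $g(t)$ is increasing, and its second differences are at least $2$. The linear interpolant of the points $(X+t,g(t))$ is therefore convex, lies below $f$, and agrees with $f$ at the integers. So the convex envelope of $f$ on $S$ takes the value $g(t)$ at $X+t$.

Under (iii), this function has a relaxation-optimal model of polynomial length, which depends only on $k$. Solving its relaxation at $x=X+t$ gives $g(t)$, and hence $\chi(t)$, in polynomial time. Building the model into this computation yields a circuit of polynomial size for the language. ∎
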